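\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fx}{\mathcal{F}_x}
\newcommand{\Fy}{\mathcal{F}_y}
\newcommand{\eps}{\epsilon}
\newcommand{\Tone}{T_{\mathrm{one}}}
\newcommand{\Tboth}{T_{\mathrm{both}}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\title{The Price of Not Knowing the Fast Player in Two-Time-Scale\\
Gradient Descent-Ascent with Predetermined Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one player in a smooth unconstrained min-max problem satisfies a
Polyak-\L ojasiewicz (P\L) condition. Gradient descent-ascent dynamics then reach an
$\eps$-stationary point in time $O(\eps^{-2})$, provided that this player is made the fast one.
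We determine what remains of this guarantee when it is not known which player that is.
We allow every deterministic schedule of step sizes in $[0,1]$ that is fixed in advance.

Let $\mu$ be the P\L\ constant, $\kappa\mu$ the cross Lipschitz constant of the gradient,
and $\Delta$ a bound on the initial gap. Suppose that $\kappa>1$, and measure stationarity
by the gradient of the objective after the P\L\ player has optimized. If that player is known,
the optimal time is $(1+o(1))\kappa^2\Delta/\eps^2$. If not, it is
$\exp\big((2+o(1))\mu(\kappa^4-1)\Delta/\eps^2\big)$. If the schedule may not depend on $\eps$
either, the optimal rate at time $T$ is $(\log\log T)^{-1/2+o(1)}$. One parameter-free schedule
attains this rate, and every schedule fails to attain $O((\log\log T)^{-1/2})$ on some fixed
function of three variables that is strongly concave or strongly convex in one player.
The exponential and doubly exponential complexities persist in discrete time for $\ell$-smooth
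objectives with $\ell\ge32\mu$ and steps in $[0,1/\ell]$. In contrast, one switch triggered by
the observed gradients restores the time $O(\eps^{-2})$ for the dynamics.
\end{abstract}

\section{Introduction}
We study the unconstrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}\max_{y\in\R^n}f(x,y),
\end{equation}
where $f$ is smooth and only one of the two players has a well-behaved subproblem.
The basic method for \eqref{eq:problem} is gradient descent-ascent with two time scales.
Doan \cite{Doan} analyzed its continuous-time form and gave the same bound, of order
$\eps^{-2}$, in the nonconvex--P\L, nonconvex--strongly concave, and strongly
convex--nonconcave settings.

These guarantees use opposite step sizes. Theorems 2 and 3 of \cite{Doan} make $y$ fast,
whereas Theorem 4 makes $x$ fast. It is natural to ask whether one choice of step sizes
can cover all three. Quadratic examples show that in general no constant ratio does \cite{LFDJ}.
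They leave open schedules that change the ratio over time, for instance by letting the
players take turns at being fast. Only one bit of information is missing, so one might expect
a doubling schedule to lose a constant or a logarithm. We show that taking turns does
work, but that the best possible way of doing so takes doubly exponential time.

\medskip
\noindent\textbf{Main Contributions.}
We optimize over all deterministic predetermined step sizes in $[0,1]$, with no monotonicity
and no restriction on their ratio. Let $\kappa$ be the ratio of the cross Lipschitz constant
to the P\L\ constant, and suppose that $\kappa>1$.
\begin{itemize}
\item If the P\L\ player is known, no schedule improves the order $\kappa^2\eps^{-2}$ of the
one-sided bounds in \cite{Doan} (Theorem~\ref{thm:one}).
\item If the P\L\ player is unknown, the optimal time is $\exp(\Theta(\eps^{-2}))$, even when
$\eps$ and all problem constants are known (Theorem~\ref{thm:both}). For the envelope gradient,
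defined in Section~\ref{sec:dynamics}, we find the exact constant in the exponent.
The condition $\kappa>1$ is then also necessary for exponential time.
\item If the schedule must work for all $\eps$ at once, the optimal rate is
$(\log\log T)^{-1/2+o(1)}$ (Theorem~\ref{thm:anytime}). The lower bound holds at arbitrarily
large times on one fixed function. The matching schedule uses no problem constant.
\end{itemize}
Theorem~\ref{thm:discrete} carries the last two orders over to the discrete algorithm, for
$\ell$-smooth objectives with $\ell\ge32\mu$ and steps in $[0,1/\ell]$.
Theorem~\ref{thm:feedback} shows that a single adaptive switch recovers the rate $T^{-1/2}$.
Thus adaptive and predetermined step sizes are separated doubly exponentially.
The upper bounds hold under the P\L\ condition, and the lower bounds hold already under
strong concavity or strong convexity.

The lower bounds concern one uninterrupted trajectory on an unbounded domain.
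They are not oracle lower bounds, since one can run two copies of the dynamics, one for each
ordering of the time scales.

\subsection{Related Works}

\paragraph{Known Fast Player.}
Rates of order $\eps^{-2}$ for two-time-scale methods appear in \cite{LJJ,YKH,YOLH,Doan}.
Li et al.\ \cite{LFDJ} show that a constant ratio below the condition number fails on a
nonconvex--strongly concave quadratic. Mourrat \cite{Mourrat} constructs cycles under a
two-sided P\L\ condition, and Mahdavinia et al.\ \cite{MDLM} give complexity lower bounds for
constant steps. The closest lower bound is due to Ha \cite{Ha}, who determines the complexity of
stochastic descent-ascent on $\ell$-smooth nonconvex--P\L\ problems for a fixed ratio and
nonincreasing steps. These lower bounds keep the ratio fixed, so they do not apply to schedules
that exchange the roles of the players. Ha's condition number is $\ell/\mu$, which is of order
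$\kappa^2$ on our instances. Our Theorem~\ref{thm:one} therefore neither implies nor follows from
that result. For oracle lower bounds, see \cite{ZYGKH,PanLi}.

\paragraph{Unknown Fast Player.}
Xu et al.\ \cite{Xu} treat nonconvex--concave and convex--nonconcave problems with one
algorithm but different parameters. Zheng et al.\ \cite{ZZSBL,ZSL} ask for a single set of
parameters and propose doubly smoothed methods, which use auxiliary variables.
We are not aware of earlier rates, upper or lower, for plain descent-ascent with a general
schedule when the side is unknown.

\paragraph{Other Settings.}
Adaptive methods can learn the size of the ratio when the strongly concave side is known
\cite{NeAda,TiAda}. In minimization, Yang et al.\ \cite{YLFH} show that untuned steps can throw
the iterate exponentially far and into a flat region. This costs a large constant but leaves
the rate polynomial. Our construction shares that idea, although here the instability
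recurs forever. Switching on an integrated squared output, as in Theorem~\ref{thm:feedback},
is a classical device of adaptive control \cite{Nussbaum,Martensson}. Negative step sizes
\cite{SA} are outside our model.

\medskip
\noindent\textbf{Notation.}
Norms are Euclidean, or spectral for matrices. We write $a_+=\max\{a,0\}$, and $\log$ is the
natural logarithm. Problem constants are held fixed in all asymptotic statements.

\section{Two-Time-Scale Dynamics with Scheduled Step Sizes}\label{sec:dynamics}
A \emph{schedule} is a pair of measurable functions $\alpha,\beta:[0,\infty)\to[0,1]$.
It defines the gradient descent-ascent dynamics (GDAD)
\begin{equation}\label{eq:GDAD}
\dot x(t)=-\alpha(t)\nabla_xf(x(t),y(t)),\qquad \dot y(t)=\beta(t)\nabla_yf(x(t),y(t)).
\end{equation}
Solutions are absolutely continuous, and differential relations hold almost everywhere.
The bound $1$ fixes the unit of time. Without some bound, any rate could be improved by
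speeding up the clock.

Fix $\mu,\kappa,\Delta>0$ and put $\lambda=\mu\kappa^2$. To a schedule we attach
$A(t)=\int_0^t\alpha$, $B(t)=\int_0^t\beta$, $S=A+B$, and
\begin{equation}\label{eq:G}
G_y=\mu(\kappa^2A-B),\qquad G_x=\mu(\kappa^2B-A),\qquad
M_i(t)=\max_{0\le s\le t}G_i(s)\quad(i\in\{x,y\}).
\end{equation}

\noindent\textbf{Technical Approach.}
On the function $-\frac\mu2(y-\kappa x)^2$, the tracking error $\kappa x-y$ is multiplied by
exactly $e^{G_y(t)}$. On the corresponding strongly convex function it is multiplied by
$e^{G_x(t)}$. Since
\begin{equation}\label{eq:sum}
G_x+G_y=\mu(\kappa^2-1)S,
\end{equation}
one of the two errors is exponentially large in $S$ when $\kappa>1$. This alone gives no
exponential delay, because the error also decays exponentially once the time scales are
exchanged. Our construction makes the loss last. It uses the tracking error to push one
coordinate of $x$ up a staircase, from which that coordinate never returns. The height gained is
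about $e^{2M_y}$. It can be lost only through a second coordinate, along a slope as gentle as we
choose. The gain matches, to leading order in the exponent, what the coupled Lyapunov function of
\cite{YKH,Doan} allows during a phase with the wrong time scales.

We use the following assumptions.

\begin{assump}\label{as:smooth}
The gradient of $f$ is Lipschitz continuous. Moreover, $\nabla_xf$ is $L_{xy}$-Lipschitz in $y$
and $\nabla_yf$ is $L_{xy}$-Lipschitz in $x$, where $L_{xy}=\kappa\mu$.
\end{assump}

\begin{assump}\label{as:PL}
The maximum $\Phi(x)=\max_yf(x,y)$ is attained for each $x$, and
$2\mu[\Phi(x)-f(x,y)]\le\|\nabla_yf(x,y)\|^2$ everywhere. With
\begin{equation}\label{eq:V}
V_1=\Phi-\inf\Phi,\qquad V_2=\Phi-f,\qquad V=V_1+V_2,
\end{equation}
the initial point satisfies $V(x(0),y(0))\le\Delta$.
\end{assump}

An \emph{instance} is an objective, in any dimensions, together with an initial point.
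Let $\Fy$ be the class of instances that satisfy both assumptions. The \emph{mirror image} of
an instance is obtained by exchanging the players and replacing $f$ by $-f$. Let $\Fx$ consist
of the mirror images of the members of $\Fy$. Every statement about $\Fy$ gives one about $\Fx$
by exchanging $x$ with $y$ and $\alpha$ with $\beta$. The functions $V_1,V_2$ are those of
\cite[Section 3.1]{Doan}. The bounds in Theorems 2 and 3 there involve $f-\min_{x,y}f$ instead,
which we avoid because it is infinite when $f$ is strongly concave in $y$.

We consider two measures of stationarity. The \emph{full gradient} is $\|\nabla f(x,y)\|$, as in
\cite{Doan}. The \emph{envelope gradient} is $\|\nabla\Phi(x)\|$ on $\Fy$, as in \cite{LJJ,Ha},
and its mirror image $\|\nabla_y\min_xf(x,y)\|$ on $\Fx$. An instance lying in both classes is
counted once in each. The \emph{hitting time} is the first time at which the chosen measure is at
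most $\eps$, or $\infty$ if there is none. Define
\[
\Tone(\eps)=\inf_{\alpha,\beta}\ \sup_{\Fy}\ (\text{hitting time}),\qquad
\Tboth(\eps)=\inf_{\alpha,\beta}\ \sup_{\Fx\cup\Fy}\ (\text{hitting time}).
\]
A superscript $f$ or $\Phi$ indicates the full or the envelope gradient. In these infima the
schedule may depend on $\mu,\kappa,\Delta$ and $\eps$. Throughout, $N=\Delta/\eps^2$.

\begin{table}[h]
\centering
\caption{Worst-case time for GDAD to bring the envelope gradient down to $\eps$, for $\kappa>1$
and step sizes in $[0,1]$. The first three rows concern predetermined schedules. The lower bound
in the third row holds along a sequence $\eps\to0$.}\label{tab}
\medskip
\small
\begin{tabular}{l|c|c}
\toprule
Information available & Lower bound & Upper bound\\
\midrule
The P\L\ player and $\eps$ & $(1-o(1))\kappa^2N$ & $\kappa^2N$\\
Only $\eps$ & $e^{(2-o(1))\mu(\kappa^4-1)N}$ & $e^{(2+o(1))\mu(\kappa^4-1)N}$\\
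Neither & $\exp\exp(\eps^{-2})$ & $\exp\exp(\eps^{-2-o(1)})$\\
Neither, but one adaptive switch & -- & $O(\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:results}
We follow the rows of Table~\ref{tab}, treating discrete time before the last row.
Each theorem is proved where it is stated. The three lemmas are proved in
Section~\ref{sec:lemmas}.

\subsection{Known Fast Player}
All our upper bounds come from the next lemma. It is the Lyapunov computation of
\cite{YKH,Doan}, with equal weights on $V_1$ and $V_2$ so that no constant is lost.

\begin{lem}\label{lem:V}
On $\Fy$ we have $\|\nabla\Phi-\nabla_xf\|\le\kappa\|\nabla_yf\|$. For all step sizes
$\alpha,\beta\ge0$, the derivative of $V$ along \eqref{eq:GDAD} satisfies
\begin{align}
\dot V&\le-\alpha\|\nabla\Phi\|^2-(\beta-\kappa^2\alpha)\|\nabla_yf\|^2,\label{eq:Va}\\
\dot V&\le2\mu(\kappa^2\alpha-\beta)_+V,\label{eq:Vb}\\
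\dot V&\le-\tfrac14\big(\alpha\|\nabla_xf\|^2+\beta\|\nabla_yf\|^2\big)
\qquad\text{if }2\kappa^2\alpha\le\beta.\label{eq:Vc}
\end{align}
\end{lem}

All our lower bounds come from one construction. It keeps the gradient above a prescribed curve,
as long as the integral of the square of that curve stays within a budget.

\begin{definition}
Let $0<\eta\le1/4$. An \emph{$\eta$-profile} is an even $C^1$ function $r:\R\to(0,\infty)$,
nonincreasing on $[0,\infty)$, such that
\[
|r'|\le\lambda r,\qquad r(0)^2\le\eta\lambda\Delta/2,\qquad \int_0^\infty r=\infty.
\]
\end{definition}

Every sufficiently small positive constant is an $\eta$-profile. Put $c_\eta=\eta^4/5000$.

\begin{lem}\label{lem:hard}
Let $\kappa\ge1$. For every schedule and every $\eta$-profile $r$ there is an instance in $\Fy$
with the following properties. The objective is $C^2$ on $\R^2\times\R$, is $\mu$-strongly
concave in $y$, and satisfies $\|\nabla^2f\|\le8\lambda$. For every $T\ge0$ such that
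\begin{equation}\label{eq:budget}
\int_0^{A(t)}r(a)^2\,da\le\Delta\max\big\{1-2\eta,\ c_\eta e^{(2-\eta)M_y(t)}\big\}
\qquad\text{for all }t\le T,
\end{equation}
both stationarity measures are at least $r(A(t))$ at every time $t\le T$.
\end{lem}

By adding a decoupled quadratic coordinate, these instances and their mirror images can all be
placed on $\R^2\times\R^2$. So knowing the dimensions does not reveal the P\L\ player.

\begin{thm}\label{thm:one}
Let $\kappa\ge1$. As $\eps\to0$,
\[
(1-o(1))\kappa^2N\le\Tone^\Phi(\eps)\le\kappa^2N,\qquad
(1-o(1))\kappa^2N\le\Tone^f(\eps)\le8\kappa^2N.
\]
\end{thm}

\begin{proof}
By \eqref{eq:Va} and \eqref{eq:Vc},
\begin{equation}\label{eq:tuned}
\dot V\le-\frac{\|\nabla\Phi\|^2}{\kappa^2}\ \text{ if }(\alpha,\beta)=\Big(\frac1{\kappa^2},1\Big),
\qquad
\dot V\le-\frac{\|\nabla f\|^2}{8\kappa^2}\ \text{ if }(\alpha,\beta)=\Big(\frac1{2\kappa^2},1\Big).
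\end{equation}
Integrating and using $V\ge0$ gives the upper bounds.

For the lower bounds, fix $\eta\in(0,1/4]$ and any schedule. Below, $\eps$ is small in terms of
$\eta,\mu,\kappa,\Delta$ only. Apply Lemma~\ref{lem:hard} to the constant profile with
$r^2=(1+\eta)\eps^2$. Put $N'=N/(1+\eta)$ and
\[
t_y=\inf\Big\{t:\ A(t)>N'\max\big\{1-2\eta,\ c_\eta e^{(2-\eta)M_y(t)}\big\}\Big\}.
\]
On the resulting instance both hitting times are at least $t_y$, so we may assume $t_y<\infty$.
By continuity, the two sides of the inequality defining $t_y$ are equal at $t_y$. Write
$a=A(t_y)$. Since $c_\eta N'\ge1$ for small $\eps$,
\begin{equation}\label{eq:exit}
a\ge(1-3\eta)N,\qquad a\ge e^{(2-\eta)M_y(t_y)}.
\end{equation}
The second inequality gives $G_y(t_y)\le\log a$. By the first, $\log a\le\mu\eta a$ for small
$\eps$. Hence
\begin{equation}\label{eq:Bexit}
B(t_y)=\kappa^2a-G_y(t_y)/\mu\ge(\kappa^2-\eta)a.
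\end{equation}
Thus $t_y\ge B(t_y)\ge(\kappa^2-\eta)(1-3\eta)N$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Unknown Fast Player and Known Accuracy}
Inequality \eqref{eq:Bexit} says that a schedule cannot finish on $\Fy$ without favoring $y$ for
a time of order $N$. During that time an instance in $\Fx$ can gain exponential height.

\begin{thm}\label{thm:both}
Let $\kappa>1$. As $\eps\to0$,
\begin{gather*}
\log\Tboth^\Phi(\eps)=(2+o(1))\,\mu(\kappa^4-1)N,\\
(2-o(1))\,\mu(\kappa^4-1)N\le\log\Tboth^f(\eps)\le(16+o(1))\,\mu\kappa^4N.
\end{gather*}
In contrast, $\Tboth^\Phi(\eps)\le N$ if $\kappa\le1$, and $\Tboth^f(\eps)\le3N/(1-\kappa^2)$ if
$\kappa<1$.
\end{thm}

\begin{proof}
Let $\kappa>1$, and fix $\eta\le1/4$ with $\eta\kappa^2<\kappa^4-1$. Given a schedule, define
$t_y$ as in the preceding proof, and define $t_x$ in the same way from $B$ and $M_x$.
For either measure, the worst hitting time on $\Fx\cup\Fy$ is at least $\max\{t_x,t_y\}$.
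By symmetry we may assume $t_y\le t_x<\infty$. Then \eqref{eq:exit} and \eqref{eq:Bexit} give
\[
M_x(t_x)\ge G_x(t_y)=\mu\big(\kappa^2B(t_y)-A(t_y)\big)
\ge\mu(\kappa^4-1-\eta\kappa^2)(1-3\eta)N.
\]
The mirror image of \eqref{eq:exit} gives $t_x\ge B(t_x)\ge e^{(2-\eta)M_x(t_x)}$.
Letting $\eps\to0$ and then $\eta\to0$ proves both lower bounds.

For the upper bound on $\Tboth^\Phi$, use $(\alpha,\beta)=(\kappa^{-2},1)$ until time $\kappa^2N$
and $(1,\kappa^{-2})$ afterwards. The first phase suffices for $\Fy$. On $\Fx$, the mirror image
of \eqref{eq:Vb} gives $\dot V\le2\mu(\kappa^2-\kappa^{-2})V$ during this phase. So
$V\le\Delta e^{2\mu(\kappa^4-1)N}$ at the switch. The mirror image of \eqref{eq:tuned} now yields
\[
\Tboth^\Phi(\eps)\le\kappa^2N\big(1+e^{2\mu(\kappa^4-1)N}\big).
\]
With slow step $1/(2\kappa^2)$ and a switch at time $8\kappa^2N$, the same argument gives
$\Tboth^f(\eps)\le8\kappa^2N(1+e^{16\mu\kappa^4N})$.

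Finally, let $\kappa\le1$ and take $\alpha=\beta=1$, a schedule unchanged by mirroring.
By \eqref{eq:Va}, $-\dot V\ge\|\nabla\Phi\|^2+(1-\kappa^2)\|\nabla_yf\|^2$. Lemma~\ref{lem:V}
also gives $\|\nabla f\|^2\le2\|\nabla\Phi\|^2+3\|\nabla_yf\|^2$. Integration proves the last two
claims.
\end{proof}

\subsection{Unknown Fast Player and Unknown Accuracy}
A schedule that works for every $\eps$ must exchange the time scales infinitely often. It then
passes through arbitrarily large values $s$ of $S$ at which both classes have a budget of order
$e^{cs}$, for a constant $c>0$. Both budgets last until $S$ is of order $e^{cs}$. By then, one of
them has been exponentiated again. The next lemma turns this observation into a single profile.

\begin{lem}\label{lem:profile}
Let $b,c>0$, and let $m_x,m_y:[0,\infty)\to[1,\infty)$ be nondecreasing with
$\max\{m_x(s),m_y(s)\}\ge e^{cs}$ for all $s$. There are $i\in\{x,y\}$ and a $\frac14$-profile
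$r$ such that
\[
\int_0^sr^2\le b\,m_i(s)\quad\text{for all }s\ge0,\qquad
\limsup_{s\to\infty}r(s)^2\log\log s=\infty.
\]
\end{lem}

For the matching upper bound, let $t_0=0$ and $t_{j+1}=e^{jt_j}$. For $j\ge1$ and
$t\in[t_{j-1},t_j)$, set
\begin{equation}\label{eq:tower}
(\alpha(t),\beta(t))=
\begin{cases}(j^{-2},\,j^{-1})&\text{if $j$ is even},\\
(j^{-1},\,j^{-2})&\text{if $j$ is odd}.\end{cases}
\end{equation}

\begin{thm}\label{thm:anytime}
Let $\kappa>1$.
\begin{enumerate}
\item[(i)] For every schedule there is an instance in $\Fx\cup\Fy$ such that
\[
\limsup_{T\to\infty}\ \sqrt{\log\log T}\ \min_{0\le t\le T}\|\nabla f(x(t),y(t))\|=\infty.
\]
Its objective is a $C^2$ function of three variables with $\|\nabla^2f\|\le8\lambda$, and is
either $\mu$-strongly concave in $y$ or $\mu$-strongly convex in $x$.
\item[(ii)] The schedule \eqref{eq:tower}, which does not depend on $\mu,\kappa,\Delta$, satisfies
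\[
\min_{0\le t\le T}\|\nabla f(x(t),y(t))\|\le(\log\log T)^{-1/2+o(1)}\qquad(T\to\infty)
\]
uniformly over $\Fx\cup\Fy$.
\end{enumerate}
Both statements also hold for the envelope gradient.
\end{thm}

\begin{proof}
(i) Take $\eta=1/4$ and $b=c_{1/4}\Delta$. Suppose that a profile $r$ and an index $i$ satisfy
\begin{equation}\label{eq:simple}
\int_0^{S(t)}r^2\le b\,e^{M_i(t)}\qquad\text{for all }t\ge0.
\end{equation}
We have $A(t),B(t)\le S(t)\le2t$. So Lemma~\ref{lem:hard} or its mirror image gives an instance
in $\mathcal F_i$ on which, for every $T$, both measures are at least $r(2T)$ throughout $[0,T]$.

If $S$ is bounded, a small constant profile satisfies \eqref{eq:simple}, and we are done.
Otherwise let $t(s)$ be the first time at which $S\ge s$, and put $m_i(s)=\exp M_i(t(s))$.
By \eqref{eq:sum}, Lemma~\ref{lem:profile} applies with $c=\mu(\kappa^2-1)/2$. Since
$t(S(t))\le t$, the profile that it provides satisfies \eqref{eq:simple}. This proves (i).

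(ii) Consider an instance in $\Fy$ and an even $j\ge2\kappa^2$. By \eqref{eq:Vb}, at time
$t_{j-1}$ we have
\[
V\le\Delta e^{2\lambda t_{j-1}}=\Delta\,t_j^{2\lambda/(j-1)}.
\]
On $[t_{j-1},t_j)$, inequality \eqref{eq:Vc} gives $\dot V\le-\|\nabla f\|^2/(4j^2)$.
Both $j-1$ and $t_{j-1}$ are at most $\log t_j$. Therefore
\[
\min_{t\le t_j}\|\nabla f\|^2\le\frac{4j^2\Delta\,t_j^{2\lambda/(j-1)}}{t_j-t_{j-1}}
=t_j^{-1+o(1)}\qquad(j\to\infty).
\]
For $t_j\le T<t_{j+2}$ we have $\log\log T\le\log(j+1)+jt_j=t_j^{1+o(1)}$. This proves the bound
on $\Fy$, and odd $j$ give it on $\Fx$. By Lemma~\ref{lem:V}, the envelope gradient is at most
$(1+\kappa)\|\nabla f\|$.
\end{proof}

\subsection{Discrete Time}
We next consider the iteration
\begin{equation}\label{eq:GDA}
x_{k+1}=x_k-\alpha_k\nabla_xf(x_k,y_k),\qquad y_{k+1}=y_k+\beta_k\nabla_yf(x_k,y_k).
\end{equation}
Zero steps are allowed. Thus \eqref{eq:GDA} includes alternating updates, and nested loops whose
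lengths are fixed in advance.

\begin{thm}\label{thm:discrete}
Let $\ell\ge32\mu$. Let $\mathcal C$ consist of the instances in $\Fx\cup\Fy$, taken with
$L_{xy}=\ell$, whose gradient is $\ell$-Lipschitz. Consider \eqref{eq:GDA} with predetermined
steps $\alpha_k,\beta_k\in[0,1/\ell]$.
\begin{enumerate}
\item[(i)] If the steps may depend on $\eps$, the least $K$ for which they can guarantee
$\min_{k\le K}\|\nabla f(x_k,y_k)\|\le\eps$ on $\mathcal C$ is $\exp(\Theta(\eps^{-2}))$ as
$\eps\to0$.
\item[(ii)] For every sequence of steps, some instance in $\mathcal C$ satisfies
\[
\limsup_{K\to\infty}\sqrt{\log\log K}\,\min_{k\le K}\|\nabla f(x_k,y_k)\|=\infty.
\]
The steps $(\alpha(k)/\ell,\beta(k)/\ell)$ obtained from \eqref{eq:tower} guarantee
$\min_{k\le K}\|\nabla f(x_k,y_k)\|\le(\log\log K)^{-1/2+o(1)}$ on $\mathcal C$.
\end{enumerate}
The lower bounds use only instances that are strongly concave in $y$ or strongly convex in $x$.
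\end{thm}

\begin{proof}
\emph{Lower bounds.} We use the smaller coupling given by $\kappa^2=\ell/(8\mu)\ge4$, so that
$\ell=8\lambda$. Let $A(k)=\sum_{h<k}\alpha_h$, $B(k)=\sum_{h<k}\beta_h$, $S=A+B$, and
\begin{equation}\label{eq:Gdisc}
G_y(k)=\sum_{h<k}\log(1+\lambda\alpha_h-\mu\beta_h),\qquad
G_x(k)=\sum_{h<k}\log(1+\lambda\beta_h-\mu\alpha_h).
\end{equation}
Let $M_x,M_y$ be the running maxima. Step 4 of Section~\ref{sec:hard} shows that
Lemma~\ref{lem:hard} holds for \eqref{eq:GDA}, with $2A(k)$ in place of $A(t)$ in its hypothesis
and conclusion. Its instances lie in $\mathcal C$. For $|\xi|\le1/8$ we have
$\log(1+\xi)\ge\xi-|\xi|/8$. As $\mu\le\lambda/4$, it follows that
\[
G_x+G_y\ge\Big(\lambda-\mu-\frac{\lambda+\mu}8\Big)S\ge\frac\lambda2S,
\qquad\text{so}\qquad\max\{M_x,M_y\}\ge\frac\lambda4S.
\]
Take $\eta=1/4$ and $b=c_{1/4}\Delta$. The budget condition for $\mathcal F_i$ holds at index $k$
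whenever
\begin{equation}\label{eq:simpledisc}
\int_0^{2S(k)}r^2\le b\,e^{M_i(k)}.
\end{equation}

For (i), let $r\equiv2\eps$ and $s_0=b/(8\eps^2)$. Then \eqref{eq:simpledisc} holds for both $i$
while $S(k)\le s_0$. If $S$ never exceeds $s_0$, accuracy $\eps$ is never reached. Otherwise, at
the first index where $S>s_0$, choose $i$ with $M_i\ge\lambda s_0/4$. For this $i$, condition
\eqref{eq:simpledisc} holds while $S(k)\le s_0e^{\lambda s_0/4}$. Since $S(k)\le2k/\ell$, the
gradient exceeds $\eps$ for all $k\le\frac12\ell s_0e^{\lambda s_0/4}$.

For (ii), a small constant profile suffices if $S$ is bounded. Otherwise let $k(s)$ be the first
index with $2S\ge s$. Apply Lemma~\ref{lem:profile} to $m_i(s)=\exp M_i(k(s))$ with
$c=\lambda/8$. The resulting profile satisfies \eqref{eq:simpledisc} for all $k$. Hence
$\min_{k\le K}\|\nabla f(x_k,y_k)\|\ge r(4K/\ell)$, which proves the claim.

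\emph{Upper bounds.} Now take $\kappa=\ell/\mu$, and consider an instance of $\mathcal C$ in
$\Fy$. The gradient of $V$ is $\Lambda$-Lipschitz for some $\Lambda=\Lambda(\ell,\mu)$; see
Section~\ref{sec:V}. Writing $V^{(k)}=V(x_k,y_k)$, we get
\[
V^{(k+1)}\le V^{(k)}+\dot V
+\frac\Lambda2\big(\alpha_k^2\|\nabla_xf\|^2+\beta_k^2\|\nabla_yf\|^2\big),
\]
where $\dot V$ is the expression bounded in Lemma~\ref{lem:V}, evaluated at $(x_k,y_k)$ with steps
$\alpha_k,\beta_k$. Since $V\ge0$, we have $\|\nabla V\|^2\le2\Lambda V$. Since
$\nabla V=(2\nabla\Phi-\nabla_xf,-\nabla_yf)$, Lemma~\ref{lem:V} gives
$\|\nabla f\|\le(1+2\kappa)\|\nabla V\|$. With \eqref{eq:Vb} and \eqref{eq:Vc} we obtain, for some
$C=C(\ell,\mu)\ge1$,
\[
V^{(k+1)}\le CV^{(k)}\ \text{ always},\qquad
V^{(k+1)}\le V^{(k)}-\frac{\alpha_k}8\|\nabla f\|^2\ \text{ if }
2\kappa^2\alpha_k\le\beta_k\le\frac1{4\Lambda}.
\]
For (i), use $\beta=\min\{1/\ell,1/(4\Lambda)\}$ and $\alpha=\beta/(2\kappa^2)$ for
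$K_1=\lceil8N/\alpha\rceil$ iterations. Then exchange them for $\lceil K_1C^{K_1}\rceil$
iterations. The first phase suffices for $\Fy$ and the second for $\Fx$.
For (ii) and large even $j$, the two inequalities give
\[
\min_{k\le t_j}\|\nabla f(x_k,y_k)\|^2\le
\frac{8\ell j^2\Delta\,C^{t_{j-1}+1}}{t_j-t_{j-1}-1}=t_j^{-1+o(1)}.
\]
We conclude as in Theorem~\ref{thm:anytime}(ii).
\end{proof}

\subsection{One Adaptive Switch}
The exponential loss arises because a predetermined schedule cannot see the tracking error grow.
It disappears if the length of a phase is measured by the accumulated squared gradient.

\begin{thm}\label{thm:feedback}
Let $\kappa\ge1$. Run \eqref{eq:GDAD} with $(\alpha,\beta)=(1/(2\kappa^2),1)$. If
$\int_0^t\|\nabla f\|^2$ ever reaches $9\kappa^2\Delta$, exchange the two step sizes permanently.
Then, on $\Fx\cup\Fy$ and for all $T>0$,
\[
\min_{0\le t\le T}\|\nabla f(x(t),y(t))\|^2\le\frac{89\kappa^6\Delta}{T}.
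\]
\end{thm}

\begin{proof}
It suffices to show that $\int_0^\infty\|\nabla f\|^2\le89\kappa^6\Delta$. This is clear if no
switch occurs. By \eqref{eq:tuned}, no switch occurs on $\Fy$. On $\Fx$, the mirror image of
\eqref{eq:Va} gives $\dot V\le\kappa^2\|\nabla f\|^2$. So $V\le\Delta+9\kappa^4\Delta
\le10\kappa^4\Delta$ at the switch. By the mirror image of \eqref{eq:tuned}, the integral after
the switch is at most $80\kappa^6\Delta$.
\end{proof}

\section{Proofs of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:V}}\label{sec:V}
We use two published consequences of Assumptions~\ref{as:smooth} and \ref{as:PL}.
Let $Y^\star(x)$ be the set of maximizers of $f(x,\cdot)$. First,
$V_2(x,y)\ge\frac\mu2\operatorname{dist}(y,Y^\star(x))^2$ \cite[Theorem 2 and Appendix A]{KNS}.
Second, $\Phi$ is differentiable and $\nabla\Phi(x)=\nabla_xf(x,y^\star)$ for every
$y^\star\in Y^\star(x)$. Moreover, $\nabla\Phi$ is Lipschitz with a constant that depends only on
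$\mu$ and the Lipschitz constant of $\nabla f$ \cite[Lemma A.5]{Nouiehed}.

\begin{proof}
Write $g=\nabla\Phi$, $p=\nabla_xf$ and $q=\nabla_yf$. Taking $y^\star$ nearest to $y$, and then
using the P\L\ inequality, gives
\begin{equation}\label{eq:error}
\|p-g\|^2\le L_{xy}^2\,\frac{2V_2}{\mu}=2\mu\kappa^2V_2\le\kappa^2\|q\|^2.
\end{equation}
Since $V=2\Phi-f-\inf\Phi$,
\[
\dot V=-\alpha\langle2g-p,p\rangle-\beta\|q\|^2
=-\alpha\|g\|^2+\alpha\|p-g\|^2-\beta\|q\|^2.
\]
Together with \eqref{eq:error}, this gives \eqref{eq:Va}. It also gives
$\dot V\le2\mu(\kappa^2\alpha-\beta)V_2$, and hence \eqref{eq:Vb}. If $2\kappa^2\alpha\le\beta$,
then
\[
\alpha\|p\|^2+\beta\|q\|^2\le2\alpha\|g\|^2+(2\kappa^2\alpha+\beta)\|q\|^2
\le4\Big(\alpha\|g\|^2+\frac\beta2\|q\|^2\Big)\le-4\dot V.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}\label{sec:hard}
\begin{proof}
Write $G=G_y$, $M=M_y$, $x=(u,v)$ and $w=\kappa u-y$. Let $\bar w_0=\sqrt{2\eta\Delta/\mu}$.

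\medskip
\noindent\emph{Step 1: the staircase.}
We construct a nondecreasing $C^2$ function $H:\R\to[0,\infty)$, with $H(0)=0$ and
$|H''|\le\eta\lambda$, such that the solution of
\begin{equation}\label{eq:uw}
\dot u=\alpha\big(\mu\kappa w-H'(u)\big),\qquad \dot w=\dot G\,w-\kappa\alpha H'(u),\qquad
(u,w)(0)=(0,\bar w_0)
\end{equation}
satisfies
\begin{equation}\label{eq:height}
H(u(t))\ge\frac{\eta^2\Delta}{32}\,\frac{e^{2j-2}}{j^2}
\qquad\text{for every integer }j\text{ with }1\le j\le M(t).
\end{equation}

There will be one stair for each integer $j\ge1$ that $G$ reaches. Let $\tau_j$ be the first time
at which $G\ge j$. Let $\sigma_j$ be the last time before $\tau_j$ at which $G\le j-7/8$.
Let $\rho_j$ be the first time at which $\lambda(A-A(\sigma_j))\ge7/8$. Put $\tau_0=\rho_0=0$.
The increments of $G$ are at most those of $\lambda A$, so
\begin{equation}\label{eq:window}
\begin{gathered}
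\tau_{j-1}\le\sigma_j<\rho_j\le\tau_j,\qquad
\tfrac78\le\lambda\big(A(\rho_j)-A(\sigma_j)\big)\le1,\\
G(t)\ge G(\sigma_j)\ge j-1\quad\text{for }\sigma_j\le t\le\rho_j.
\end{gathered}
\end{equation}
The slack in \eqref{eq:window} is for Step 4. Put $\delta_j=\eta/(8j^2)$. Then
$\delta_j\le1/32$ and $\prod_j(1-\delta_j)\ge3/4$.

We define $H_0=0$ and $H_j=H_{j-1}+h_j$ by induction. The solution of \eqref{eq:uw} with $H_j$ in
place of $H$ will have the following properties:
\begin{equation}\label{eq:induction}
u\text{ is nondecreasing},\qquad
w\ge\bar w_0e^{G}\prod_{i\le j}(1-\delta_i),\qquad
H_j'=0\text{ on }[u(\rho_j),\infty).
\end{equation}
They hold for $j=0$, where $w=\bar w_0e^G$.

Assume them for $j-1$, and let $(\bar u_j,\bar w_j)$ be the value of that solution at time
$\sigma_j$. Then $\bar w_j\ge\frac34\bar w_0e^{j-1}$, and $H_{j-1}'=0$ on $[\bar u_j,\infty)$.
Put $d_j=\bar w_j/(2\kappa)$. Let $h_j$ vanish to the left of $\bar u_j$, be constant to the right
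of $\bar u_j+d_j$, and satisfy
\[
h_j'(u)=\delta_j\mu\kappa\bar w_j\,\sin^2\frac{\pi(u-\bar u_j)}{d_j}
\qquad\text{for }\bar u_j\le u\le\bar u_j+d_j.
\]
This function is $C^2$, with $|h_j''|\le2\pi\delta_j\lambda\le\eta\lambda$. Its total rise is
\begin{equation}\label{eq:rise}
\frac{\delta_j\mu\bar w_j^2}{4}\ge\frac{\eta}{32j^2}\cdot\frac9{16}\cdot2\eta\Delta\,e^{2j-2}
\ge\frac{\eta^2\Delta}{32}\,\frac{e^{2j-2}}{j^2}.
\end{equation}

We build the solution for $H_j$ in three pieces. On $[0,\sigma_j]$ we keep the old solution,
which has $u\le\bar u_j$. On $[\sigma_j,\rho_j]$ we continue it by solving \eqref{eq:uw} with
$h_j$ in place of $H$. Variation of constants and \eqref{eq:window} give
\begin{equation}\label{eq:voc}
w(t)e^{G(\sigma_j)-G(t)}
=\bar w_j-\kappa\int_{\sigma_j}^t\alpha(s)h_j'(u(s))e^{G(\sigma_j)-G(s)}\,ds
\ge(1-\delta_j)\bar w_j.
\end{equation}
So on this interval $w\ge(1-\delta_j)\bar w_j$ and
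$\dot u\ge(1-2\delta_j)\alpha\mu\kappa\bar w_j\ge0$. In particular,
\[
u(\rho_j)-\bar u_j\ge\frac{15}{16}\cdot\frac78\cdot\frac{\bar w_j}{\kappa}\ge d_j.
\]
After $\rho_j$ we continue by solving \eqref{eq:uw} with $H'=0$. There
$w=w(\rho_j)e^{G-G(\rho_j)}>0$, so $u$ is still nondecreasing. Thus $h_j'(u)=0$ on the first and
third pieces, and $H_{j-1}'(u)=0$ on the second and third. The three pieces therefore form the
solution for $H_j$, and it satisfies \eqref{eq:induction}.

The intervals $[\bar u_j,\bar u_j+d_j]$ lie in $[0,\infty)$ and have disjoint interiors. If there
are infinitely many, then $d_j\to\infty$ and $\sigma_j\to\infty$. Hence $H=\sum_jh_j$ is a
locally finite sum and has the stated regularity. The solution for $H$ agrees with that for $H_j$
up to time $\sigma_{j+1}$, or forever if there is no further stair. If $M(t)\ge j$, then
$t\ge\rho_j$ and $u(t)\ge\bar u_j+d_j$. Now \eqref{eq:rise} gives \eqref{eq:height}.

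\medskip
\noindent\emph{Step 2: the objective.}
Let $E(u)=(1-\eta)\Delta+H(u)$. The map $R(a)=\int_0^ar$ is an increasing $C^2$ diffeomorphism of
$\R$. Define $\Psi$ by $\Psi(R(a))=\int_0^ar^2$. Then
\[
\Psi'(R(a))=r(a),\qquad\Psi''(R(a))=r'(a)/r(a),\qquad|\Psi''|\le\lambda.
\]
Let $\phi$ be the $C^2$ function that vanishes on $[1+\eta,\infty)$ and has
$\phi''(s)=\eta^{-2}(\eta-|s-1|)_+$. Its second derivative is a probability density with mean $1$,
supported in $[3/4,5/4]$. Hence $\phi(s)=1-s$ for $s\le1-\eta$, and everywhere
\[
\phi\ge0,\qquad-1\le\phi'\le0,\qquad0\le\phi-s\phi'\le1,\qquad0\le\phi''\le1/\eta.
\]
The instance is
\begin{equation}\label{eq:instance}
f(u,v,y)=E(u)\,\phi\Big(\frac{\Psi(v)}{E(u)}\Big)-\frac\mu2(y-\kappa u)^2,\qquad
(u,v,y)(0)=(0,0,-\bar w_0).
\end{equation}
It is $\mu$-strongly concave in $y$, and its cross Lipschitz constant is $\kappa\mu$. Its envelope
is $\Phi=E\phi(\Psi/E)\ge0$. Initially $V\le(1-\eta)\Delta+\frac\mu2\bar w_0^2=\Delta$.

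To check smoothness, put $s=\Psi/E$ and $z=(-sE',\Psi')^\top$. Then
\[
\nabla^2\Phi=\operatorname{diag}\big((\phi-s\phi')E'',\ \phi'\Psi''\big)
+\frac{\phi''}{E}\,zz^\top.
\]
The diagonal term has norm at most $\lambda$. Since $H\ge0$ and $|H''|\le\eta\lambda$ on $\R$, we
have $(E')^2\le2\eta\lambda H\le2\eta\lambda E$. Also $(\Psi')^2\le r(0)^2\le\eta\lambda E$.
Where $\phi''\ne0$ we have $s^2\le2$, so the second term has norm at most $5\lambda$.
The quadratic in \eqref{eq:instance} contributes $\mu(\kappa^2+1)\le2\lambda$. Thus
$\|\nabla^2f\|\le8\lambda$, and the instance belongs to $\Fy$.

\medskip
\noindent\emph{Step 3: the trajectory.}
Let $(u,w)$ solve \eqref{eq:uw}, and put $v(t)=R(A(t))$ and $y=\kappa u-w$. We claim that
\begin{equation}\label{eq:room}
\Delta\max\big\{1-2\eta,\ c_\eta e^{(2-\eta)M(t)}\big\}\le(1-\eta)E(u(t)).
\end{equation}
For the first entry of the maximum, use $(1-\eta)^2\ge1-2\eta$. If $M(t)<1$, the first entry is
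the larger one. Otherwise apply \eqref{eq:height} with $j=\lfloor M(t)\rfloor$. Since
$e^{\eta j}\ge\eta^2j^2/2$,
\[
(1-\eta)H(u(t))\ge\frac34\cdot\frac{\eta^4\Delta}{64e^4}\,e^{(2-\eta)M(t)}
\ge c_\eta\Delta\,e^{(2-\eta)M(t)}.
\]
This proves \eqref{eq:room}.

By \eqref{eq:budget} and \eqref{eq:room}, we have $\Psi(v(t))\le(1-\eta)E(u(t))$ for $t\le T$.
At such points,
\[
\nabla\Phi=\big(H'(u),-\Psi'(v)\big),\qquad
\nabla_xf=\big(H'(u)-\mu\kappa w,\,-\Psi'(v)\big),\qquad\nabla_yf=\mu w.
\]
There \eqref{eq:GDAD} reduces to \eqref{eq:uw} together with $\dot v=\alpha\Psi'(v)$, which our
curve satisfies. By uniqueness, it is the GDAD trajectory on $[0,T]$. Along it, the $v$-component
of both $\nabla f$ and $\nabla\Phi$ equals $-r(A(t))$. This proves the lemma.

\medskip
\noindent\emph{Step 4: the discrete version used in Theorem~\ref{thm:discrete}.}
Let $\alpha_k,\beta_k\le1/(8\lambda)$, and take $G=G_y$ from \eqref{eq:Gdisc}. The system
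\eqref{eq:uw} becomes
\[
u_{k+1}=u_k+\alpha_k\big(\mu\kappa w_k-H'(u_k)\big),\qquad
w_{k+1}=e^{G(k+1)-G(k)}w_k-\kappa\alpha_kH'(u_k).
\]
Define the indices $\tau_j,\sigma_j,\rho_j$ as before. We have
$G(k+1)-G(k)\le\lambda\alpha_k\le1/8$. It follows that $G(\tau_{j-1})\le j-7/8$, that
$G(\sigma_j)\ge G(\sigma_j+1)-1/8\ge j-1$, and that $\lambda(A(\rho_j)-A(\sigma_j))\le1$.
So \eqref{eq:window} still holds. The integral in \eqref{eq:voc} is replaced by
\[
\sum_{\sigma_j\le i<k}\alpha_i\,h_j'(u_i)\,e^{G(\sigma_j)-G(i+1)},
\]
which obeys the same bound for $k\le\rho_j$. The rest of Step 1, Step 2 and \eqref{eq:room} are
unchanged.

In Step 3, define instead $v_0=0$ and $v_{k+1}=v_k+\alpha_k\Psi'(v_k)$, and write $v_k=R(a_k)$.
Since $|r'|\le\lambda r$,
\[
R(a_k+2\alpha_k)-R(a_k)\ge2\alpha_ke^{-2\lambda\alpha_k}r(a_k)\ge\alpha_kr(a_k)=v_{k+1}-v_k.
\]
Hence $0\le a_k\le2A(k)$. This gives $\Psi(v_k)\le\int_0^{2A(k)}r^2$ and
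$\Psi'(v_k)\ge r(2A(k))$. The argument of Step 3 now proves the lemma for \eqref{eq:GDA}, with
$2A(k)$ in place of $A(t)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:profile}}
\begin{proof}
Label each integer $k\ge0$ by an index $i\in\{x,y\}$ with $m_i(k)\ge e^{ck}$. If the labels are
eventually equal to some $i$, then $\inf_{s>0}m_i(s)/s>0$, and a small constant profile works.

Otherwise there are infinitely many $k$ such that $k-1$ and $k$ have different labels. For these
$k$, monotonicity gives
\[
\min\{m_x(k),m_y(k)\}\ge P_k:=e^{c(k-1)}.
\]
For each of them, some $i$ satisfies $m_i(P_k)\ge Q_k:=e^{cP_k}$. Fix an index $i$ that occurs for
an infinite set $\mathcal K$ of such $k$. Then $m_i(s)\to\infty$ as $s\to\infty$. For
$k\in\mathcal K$, let
\[
\theta_k=\inf_{s>0}\frac{m_i(s)}{\min\{s,Q_k\}}.
\]
The ratio is at least $1/\sqrt k$ for $s\le\sqrt k$, and at least $m_i(\sqrt k)/k$ for
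$\sqrt k\le s\le k$. For $s\ge k$ it is at least $1$. Indeed, either $s\le P_k\le m_i(s)$, or
$s\ge P_k$ and $m_i(s)\ge Q_k$. Hence $k\theta_k\to\infty$ along $\mathcal K$.

Choose $k_1<k_2<\cdots$ in $\mathcal K$ with $k_j\ge4^j$, $k_j\theta_{k_j}\ge4^j$ and
$Q_{k_1}\ge1/\lambda$. With $\gamma=\min\{b/2,\lambda\Delta/8\}$, define $r>0$ by
\[
r(s)^2=\gamma\sum_{j\ge1}\frac{2^j}{k_j}\cdot\frac1{1+(s/Q_{k_j})^2}.
\]
The series and its derivative converge uniformly, and $r(0)^2\le\gamma$. The logarithmic
derivative of each term is at most $1/Q_{k_1}\le\lambda$ in absolute value. The first term alone
shows that $\int_0^\infty r=\infty$. So $r$ is a $\frac14$-profile. Moreover,
\[
\int_0^sr^2\le2\gamma\sum_{j\ge1}\frac{2^j}{k_j}\min\{s,Q_{k_j}\}
\le2\gamma\,m_i(s)\sum_{j\ge1}\frac{2^j}{k_j\theta_{k_j}}\le b\,m_i(s).
\]
Finally, $r(Q_{k_j})^2\ge\gamma2^{j-1}/k_j$, while $\log\log Q_{k_j}=\log c+c(k_j-1)$.
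The product of these two quantities tends to infinity.
\end{proof}

\section{Concluding Remarks}
Among predetermined step sizes in $[0,1]$, the one-sided rates of \cite{Doan} have the optimal
order. When $\kappa>1$, they depend heavily on knowing which player should be fast. Without this
knowledge the optimal time is exponential in $\eps^{-2}$. It is doubly exponential if the accuracy
is also unknown. Some questions remain open. For the full gradient we have not determined the
sharp constants in Theorems~\ref{thm:one} and \ref{thm:both}, or the order of $\Tboth^f$ at
$\kappa=1$. Our hard instance depends on the schedule, so the lower bounds do not cover random
schedules. In discrete time they also leave open steps longer than $1/\ell$.

\end{document}
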